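# Frequentist PAC learning of discrete distributions: a one-sided argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnoni, Mirolli, Montagna and Simi proved that the frequentist learner PAC learns a class of distributions over the natural numbers exactly when the class is polynomially localized. We give a proof of a few lines whose only probabilistic tool is Chebyshev's inequality. It rests on a deterministic reformulation of localization: a hypothesis is close to the target as soon as it underestimates no single point by much. The same reformulation gives short proofs of their results on weak learning wrt the indexes and on the $NP=RP$ problem.

## 1. Introduction

In PAC learning [10], a learner sees polynomially many random examples and must produce, with high probability, a good approximation of an unknown target. The paper [6] studies this problem when the target is a probability distribution. The paper [7], by Magnoni, Mirolli, Montagna and Simi, treats distributions over the natural numbers, with the error measured in the $\ell_1$ distance.

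The most obvious learner in this setting is the *frequentist* one, which outputs the observed frequencies. We take the main theorem of [7] to be its Theorem 4.3: this learner succeeds on a class iff the class is *polynomially localized*. This means that each member puts all but $1/n$ of its mass on a set $A$ of size polynomial in $n$. The set may depend on the member.

We know of two earlier routes to the sufficiency of this condition.

(a) The proof in [7] applies Chernoff's bound to the frequency of $A$, and again to each point of $A$. It then combines the exceptional events and splits the error into three sums.

(b) A shorter route bounds the expected error, as in [1,2,3]. It passes from variances to absolute deviations by Jensen's inequality and sums over $A$ by Cauchy–Schwarz. It estimates the deviations outside $A$ separately, and ends with Markov's or McDiarmid's inequality.

Both routes estimate how the sample behaves outside $A$. This is unnecessary. Two distributions have the same total mass, so the error of a hypothesis is twice the amount by which it *falls short* of the target. Outside $A$ the target has almost no mass, so no hypothesis can fall short by much there. What remains is the weak law of large numbers at single points. Thus we need no exponential bound, no Jensen or Cauchy–Schwarz inequality, and no estimate of the empirical tail. The set $A$ does not occur in the probabilistic step at all.

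The ingredients are classical. The shortfall identity underlies Scheffé's theorem [9] that pointwise convergence of densities implies $\ell_1$ convergence, and our key step is a quantitative form of his argument. A similar economy is used in number theory in [4]. That frequencies are pointwise accurate, at a rate independent of the support, is folklore (cf. [11]). Our contribution is the reduction of the theorems of [7] to these two facts.

In Section 3 we prove the main theorem. Route (b) is already short, so there we save only the steps just listed. In Section 4 we turn to learning *wrt the indexes*, where the learner must name a member of the class. Here the saving is larger. Our deterministic step applies to every hypothesis, so one short lemma replaces the chain of estimates (5.2.1)–(5.2.7) of [7]. No result of [7] is assumed. We do not revisit its other topics, such as non-computable learning and learning by tests.

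## 2. Preliminaries

Our terminology follows [7]. A *distribution* is a map $d:\mathbf N\to[0,1]$ with $\sum_x d(x)=1$. We write
$$d(A)=\sum_{x\in A}d(x),\qquad D(d,e)=\sum_{x\in\mathbf N}|d(x)-e(x)|,\qquad u^+=\max(u,0).$$

For a non-empty finite sequence $\sigma$ of natural numbers, $lth(\sigma)$ is its length and $range(\sigma)$ is the set of its terms. The *frequency* $f_\sigma(x)$ is the fraction of terms equal to $x$. A *sample from $d$* is a sequence of independent draws from $d$.

The letter $n$ always denotes a positive integer. Polynomials occur only as bounds which may be enlarged, so we assume that they have natural coefficients and a positive constant term.

**Lemma 2.1.** *Let $\sigma$ be a sample of length $m\geq1$ from any distribution $d$, and let $t>0$. Then*
$$Pr\bigl(\exists x:\ |f_\sigma(x)-d(x)|\geq t\bigr)<\frac1{mt^2}.$$

**Proof.** The variable $f_\sigma(x)$ is an average of $m$ independent indicators of mean $d(x)$, so its variance is $d(x)(1-d(x))/m$. Apply Chebyshev's inequality and sum over $x$, using $\sum_x d(x)(1-d(x))<1$. □

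**Definition 2.2.** A learner *absolutely PAC learns* a class $\mathscr D$ of distributions if there is a polynomial $q$ with the following property. For all $d\in\mathscr D$ and all $n$, given $n$ and a sample from $d$ of any length $m\geq q(n)$, the learner outputs with probability $>1-1/n$ a distribution $e$ such that $D(d,e)<1/n$. Outputs are rational-valued distributions of finite support, coded by their tables of non-zero values. The learning is *computable* if the learner runs in polynomial time (P-time).

The next two definitions are needed only in Section 4. The length of a binary string $r$ is $l(r)$. Its number is $r^\circ$, under a fixed bijection from strings onto $\mathbf N$ which is P-time in both directions.

**Definition 2.3.** A *P-representation* of $\mathscr D$ consists of a set $R\in P$ of binary strings and a map $h$ from $R$ onto $\mathscr D$, such that some rational-valued P-time function $g$ satisfies
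$$|g(r,n,x)-h(r)(x)|<1/n\qquad\text{for all } r\in R,\ n>0,\ x\in\mathbf N.$$
If $h(r)=d$, we call $r$ an *index* of $d$.

**Definition 2.4.** A learner with outputs in $R$ *PAC learns $\mathscr D$ wrt the indexes* if there is a polynomial $q$ with the following property. Let $\bar r$ be the shortest index of $d\in\mathscr D$. Given $n$ and a sample from $d$ of any length $m\geq q(l(\bar r),n)$, the learner outputs with probability $>1-1/n$ an $r$ such that $D(d,h(r))<1/n$. *Weak* learning is defined likewise, with $\bar r^\circ$ in place of $l(\bar r)$.

Accuracy parameters may be written in unary or in binary, provided that $g$ and the learner use the same convention.

## 3. Absolute PAC learning by the frequentist learner

**Definition 3.1.** The *frequentist learner* outputs $f_\sigma$ on input $(\sigma,n)$.

This learner only counts occurrences, so it is P-time.

**Definition 3.2.** A class $\mathscr D$ is *polynomially localized* if, for some polynomial $p$, every $d\in\mathscr D$ and every $n$ admit a set $A\subseteq\mathbf N$ with $Card(A)\leq p(n)$ and $d(\mathbf N-A)<1/n$.

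The equivalence of (i) and (ii) below is Theorem 4.3 of [7].

**Theorem 3.3.** *For every class $\mathscr D$ of distributions, the following three conditions are equivalent:*

(i) *The frequentist learner computably absolutely PAC learns $\mathscr D$.*

(ii) *$\mathscr D$ is polynomially localized.*

(iii) *There is a polynomial $k$ such that, for all $d\in\mathscr D$, all $n$ and every distribution $e$,*
$$e(x)\geq d(x)-\frac1{k(n)}\ \text{ for all }x\quad\Longrightarrow\quad D(d,e)<\frac1n.$$

**Proof.** (ii) ⇒ (iii). Put $k(n)=4n\,p(4n)$, and choose $A$ with $Card(A)\leq p(4n)$ and $d(\mathbf N-A)<1/(4n)$. The differences $d(x)-e(x)$ sum to zero, so their positive parts make up half of $D(d,e)$. Each positive part is at most $1/k(n)$, and also at most $d(x)$. Hence
$$D(d,e)=2\sum_x\bigl(d(x)-e(x)\bigr)^+\leq\frac{2\,Card(A)}{k(n)}+2\,d(\mathbf N-A)<\frac1n.\tag{3.3.1}$$

(iii) ⇒ (i). Let $\sigma$ be a sample from $d$ of length $m\geq n\,k(n)^2$. By Lemma 2.1 with $t=1/k(n)$, the distribution $e=f_\sigma$ satisfies the premise of (iii) with probability $>1-1/n$.

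(i) ⇒ (ii). Let $q$ be the learner's sample bound, and fix $d$ and $n$. Success has positive probability, so some $\sigma$ of length $q(n)$ has $D(d,f_\sigma)<1/n$. The set $A=range(\sigma)$ has at most $q(n)$ elements. Since $f_\sigma$ vanishes outside it, $d(\mathbf N-A)\leq D(d,f_\sigma)<1/n$. □

The last implication is the argument of [7], stated directly rather than by contradiction.

**Remark 3.4.** For the class of distributions on $\{0,1\}$, the theorem is Bernoulli's weak law of large numbers with a polynomial sample bound. Every proof must therefore establish that law. The probabilistic content of ours is just the textbook proof of it, summed over $x$.

**Remark 3.5.** The theorem asks only for some polynomial sample bound, and the proof gives $16n^3p(4n)^2$. Sharper rates are the subject of [1,3]. The explicit bound inside the proof in [7] can also be recovered, because (3.3.1) uses the premise of (iii) only on $A$. Hoeffding's inequality [5] states that $Pr(f_\sigma(x)\leq d(x)-t)\leq\exp(-2mt^2)$. Summing it over $A$ shows that $8n^2p(4n)^2\ln(2n\,p(4n))$ examples suffice, which is fewer than in [7].

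## 4. Computable PAC learning wrt the indexes

A learner wrt the indexes cannot in general output $f_\sigma$. As in [7], we let it search for an index which passes a pointwise comparison with the sample. By condition (iii), a one-sided comparison is enough, and such a comparison holds automatically at the points which were not observed.

Fix a non-empty polynomially localized class $\mathscr D$, with $R,h,g$ as in Definition 2.3 and $k$ as in Theorem 3.3(iii). Given $n$, write $K=4k(n)$.

**Definition 4.1.** A string $r$ *covers* $(\sigma,n)$ if $r\in R$ and
$$g(r,K,x)\geq f_\sigma(x)-2/K\qquad\text{for all }x\in range(\sigma).$$

This relation is decidable in P-time.

**Lemma 4.2.** *Let $\sigma$ be a sample of length $m\geq2nK^2$ from $d\in\mathscr D$. With probability $>1-1/(2n)$, both of the following hold:*

(a) *Every index of $d$ covers $(\sigma,n)$.*

(b) *Every $r$ which covers $(\sigma,n)$ satisfies $D(d,h(r))<1/n$.*

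**Proof.** By Lemma 2.1, with the stated probability $|f_\sigma(x)-d(x)|<1/K$ for all $x$. Assume this.

(a) If $h(r)=d$, then $g(r,K,x)>d(x)-1/K>f_\sigma(x)-2/K$.

(b) We have $h(r)(x)\geq f_\sigma(x)-3/K$ on $range(\sigma)$. The same holds elsewhere, since there $f_\sigma(x)=0$. So $h(r)(x)\geq d(x)-4/K=d(x)-1/k(n)$ for all $x$, and (iii) applies. □

The learners below output a fixed element of $R$ whenever their search fails. We first obtain Theorem 5.2 of [7].

**Theorem 4.3.** *For each of its P-representations, a polynomially localized class is weakly PAC learned wrt the indexes by a deterministic P-time learner.*

**Proof.** On a sample of length $m$, test the strings $r$ with $r^\circ\leq m$ and output the first which covers $(\sigma,n)$. By Lemma 4.2, this succeeds with probability $>1-1/n$ once $m\geq\bar r^\circ+2nK^2$. □

We come to the equivalence expressed by Theorems 5.7 and 5.10 of [7]. A class is *atomless* if there is an $\alpha<1$ with $d(x)<\alpha$ for all its members $d$ and all $x$.

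As usual, a probabilistic P-time learner may toss a number of coins polynomial in the bit size of its input. In [7] the number of coins is instead bounded in terms of $lth(\sigma)$ and $n$. Our learner meets that bound when the bit lengths of the examples are polynomial in these two quantities; we do not claim it otherwise.

**Theorem 4.4.** *The following three statements are equivalent:*

(i) *$NP=RP$.*

(ii) *For each of its P-representations, every polynomially localized class is PAC learned wrt the indexes by a probabilistic P-time learner.*

(iii) *Statement (ii) holds for atomless classes.*

**Proof.** (i) ⇒ (ii). Let $L$ be the set of triples $(\sigma,n,u)$ such that $u$ is a prefix of a string of length at most $m=lth(\sigma)$ which covers $(\sigma,n)$. Then $L\in NP$.

Start with $u$ empty. While $l(u)<m$ and $u$ does not cover $(\sigma,n)$, replace $u$ by $u0$ if $(\sigma,n,u0)\in L$, and by $u1$ otherwise. With at most $m$ queries to $L$, this finds a covering string whenever one of length at most $m$ exists.

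Answer each query by $\lceil\log_2(2mn)\rceil$ independent runs of an $RP$ algorithm for $L$. The probability that some answer is wrong is at most $1/(2n)$. By Lemma 4.2, the learner succeeds with probability $>1-1/n$ once $m\geq l(\bar r)+2nK^2$.

(ii) ⇒ (iii) is trivial.

(iii) ⇒ (i). We hide a witness in the index, as in [7] and in the spirit of [8]. Identify propositional formulas with their numerical codes. Let $R$ consist of the codes of pairs $(\varphi,a)$, where $a$ is a satisfying assignment to the variables of $\varphi$. Let $h(\varphi,a)$ be the uniform distribution on $\{2\varphi,2\varphi+1\}$. This is a P-representation of an atomless, polynomially localized class, whose distinct members are at distance $2$.

Take a learner for this class, with sample bound $q$. Given any formula $\varphi$, let $s$ be a bound, polynomial in the size of $\varphi$, on the lengths of the codes of pairs $(\varphi,a)$. Use fair coins to draw $q(s,2)$ examples from $\{2\varphi,2\varphi+1\}$, and run the learner with $n=2$. Accept iff the output is a pair $(\varphi,a)$ with $a$ satisfying $\varphi$.

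An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability $>1/2$. So satisfiability is in $RP$, and $NP=RP$. □

After their Theorem 5.7, the authors of [7] ask whether, under $NP=RP$, the coins can be removed for all classes. The same proof shows what that would require.

**Corollary 4.5.** *Statement (ii) of Theorem 4.4 holds with deterministic learners iff $P=NP$.*

**Proof.** If $P=NP$, the queries to $L$ need no coins; this direction is Corollary 5.5 of [7]. Conversely, let $h(\varphi,a)$ be the point mass at $\varphi$ in the reduction above. The only possible sample is $\langle\varphi,\dots,\varphi\rangle$. For satisfiable $\varphi$, a deterministic learner must therefore succeed on it, and the reduction decides satisfiability in P-time. □
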